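\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Bias-Variance Reduced Local SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local updates can save communication in nonconvex distributed learning when the workers' objectives have similar Hessians. Murata and Suzuki (2021) proved this for their method BVR-L-SGD, through a chain of coupled estimates for its inner and outer loops. In this paper, we give a short, self-contained proof of their main theorem at full strength. We write the error of the gradient estimator in closed form, and we bound its total over the whole run by counting the steps for which each sampling error survives. One descent inequality then gives the theorem. There is no recursive inequality to solve and no separate convergence result for the local routine, and the step size condition is used once. All constants are explicit.
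\end{abstract}

\section{Introduction}

In \emph{distributed} and \emph{federated learning}, several workers train one model on data that they keep to themselves \citep{mcmahan}. A message usually costs much more than a stochastic gradient, so methods are compared by the number of communication rounds they need.

\emph{Local methods} take many steps between two communications. These steps are biased, because a worker sees only its own objective. DANE \citep{dane} and SCAFFOLD \citep{scaffold} correct the local gradient so that the remaining bias depends only on the \emph{second-order heterogeneity} $\zeta$, the distance between the workers' Hessians.

\citet{ms}, cited below as [MS], combined this correction with the recursive estimator of SARAH \citep{sarah}, applied both within and across rounds. Their main result, [MS, Theorem 4.5], shows that the resulting method, Bias-Variance Reduced Local SGD (BVR-L-SGD), reaches $\E\|\nabla f\|^2\le\varepsilon$ in $O(1+\zeta/\varepsilon)$ rounds when enough local computation is available. It also quantifies the cost of any smaller computation budget.

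Their proof follows the nesting of the algorithm. The local error is bounded through the server's error, the server's error through the distance travelled, and that distance through the local error again. The step size is reduced four times to close these estimates. This suggests a question: \textbf{\emph{can both levels of BVR-L-SGD be handled by one direct estimate, with hardly more work than SARAH needs on a single machine?}}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & Proof in [MS] & This paper\\
\midrule
Auxiliary lemmas and propositions & 6 & 2\\
Recursions with growth factor $1+1/K$ & 2 & 0\\
Terms absorbed by taking $\eta$ small & 4 & 1\\
Separate convergence bound for the local routine & yes & no\\
Constants in the theorem & unspecified & explicit\\
\bottomrule
\end{tabular}
\caption{Structure of the two proofs. In the numbering of [MS], the auxiliary results are 4.1--4.4, A.1 and A.2. The recursions occur in the proofs of 4.2 and A.1, and the absorptions in those of 4.2--4.5.}
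\label{tab}
\end{table}

\subsection*{Main Contributions}
We give such a proof. Table~\ref{tab} compares it with the original, which is the only earlier proof of the full statement that we know.

\textbf{Features of the Proof.} An exact identity splits the estimator error into orthogonal sampling errors and two gradient differences. Each part is bounded directly by one quantity, the sum of the squared step lengths of the whole run. Neither of our two lemmas restricts the step size, and neither depends on the other. No result of [MS] or of any other paper is used.

\textbf{Features of the Result.} The algorithm, the assumptions, the order of the step size and the rate are those of [MS], for all parameter values and in both the offline and online settings. The bound holds for every step size below an explicit threshold.

\textbf{Other Related Work.} The closest earlier analysis is that of D-SARAH by \citet[Theorem 5]{cen}. In our notation it essentially treats $T=b=1$ with exact snapshots. It therefore needs a full gradient in every round and has no second level of recursion. The idea of comparing a local SARAH estimator with the corrected local gradient, using the smoothness of $f_p-f$, should be credited to that work; the bias bound also appears as motivation in [MS, Section 3.1]. The orthogonality of recursive sampling errors comes from SARAH and SPIDER \citep{sarah,spider}. Keeping the negative squared step in the descent inequality is standard for SARAH and PAGE \citep{sarah,finite,page}. Our contribution is to arrange these known tools so that the coupling between the two levels never arises.

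Later work mostly changes the algorithm. \citet{patel} obtain a similar rate with a momentum estimator at the server, and they prove lower bounds. \citet{ms22,ms23} study perturbed and private variants; the former paper numbers the iterates by one running index, as we do. \citet{tov} give sharp rates for variants of SCAFFOLD under Hessian similarity.

\section{Problem Definition and Assumptions}
This section fixes the setting, which is that of [MS].

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $[m]=\{1,\dots,m\}$, $a\wedge b=\min\{a,b\}$, and $1/0=\infty$.

\subsection{Problem Setting}
Worker $p\in[P]$ can sample from a distribution $D_p$. The objective on $\mathbb R^d$ is
\[
f=\frac1P\sum_{p=1}^P f_p,\qquad f_p(x)=\E_{z\sim D_p}\,\ell(x,z),
\]
and, as usual, $\nabla f_p(x)=\E_{z\sim D_p}\nabla\ell(x,z)$. The total number of data points is $n=\sum_p\#\mathrm{supp}(D_p)$, which may be infinite.

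\subsection{Theoretical Assumptions}
The following are assumed for all $x,y\in\mathbb R^d$ and $p,p'\in[P]$.

\begin{assumption}[Heterogeneity]\label{a1}
The $f_p$ are twice differentiable and $\|\nabla^2f_p(x)-\nabla^2f_{p'}(x)\|\le\zeta$.
\end{assumption}
Put $h_p=f_p-f$. Averaging over $p'$ gives $\|\nabla^2h_p\|\le\zeta$, so $\nabla h_p$ is $\zeta$-Lipschitz.

\begin{assumption}[Smoothness]\label{a2}
$\|\nabla\ell(x,z)-\nabla\ell(y,z)\|\le L\|x-y\|$ for $z\in\mathrm{supp}(D_p)$, where $L>0$.
\end{assumption}
By averaging, $\nabla f$ is $L$-Lipschitz as well.

\begin{assumption}[Global minimum]\label{a3}
$f$ attains its minimum at a point $x_*$.
\end{assumption}

\begin{assumption}[Variance]\label{a4}
$\E_{z\sim D_p}\|\nabla\ell(x,z)-\nabla f_p(x)\|^2\le\sigma^2$.
\end{assumption}

\section{Approach and Algorithm}
We first explain the ideas, and then write BVR-L-SGD in the form that the proof uses.

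\subsection{Core Concepts and Approach}
A run consists of $S$ \emph{stages}, a stage of $T$ \emph{rounds}, and a round of $K$ \emph{steps}. Each step has the form $x_{i+1}=x_i-\eta v_i$.

\textbf{The Bias Telescopes.} A local step of worker $p$ adds the bias $\nabla h_p(x_i)-\nabla h_p(x_{i-1})$ to the estimator. Bounding these increments one at a time leads to a recursion with factor $1+1/K$. If we add them before taking norms, only one difference is left.

\textbf{The Noise Has a Lifetime.} A sampling error stays in the estimator unchanged until it is discarded. This happens at the end of the round for a local error, and at the end of the stage for the others. Since the errors are orthogonal, each costs its variance times its lifetime.

\textbf{The Steps Pay for Both.} Apart from the snapshot noise, all these costs are bounded by multiples of $\eta^2\sum_i\E\|v_i\|^2$. The descent inequality contains the same sum with a negative sign, so we never have to estimate it.

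\subsection{Concrete Algorithm}
Algorithm~\ref{alg} lists the $N=KTS$ steps in order. For a batch $Z$ of samples, $\nabla\ell(x,Z)$ is the mean of $\nabla\ell(x,z)$ over $z\in Z$. All samples are drawn afresh and independently.

\begin{algorithm}[ht]
\caption{BVR-L-SGD$(x_0,\eta,b,\widetilde b,K,T,S)$ of [MS], written with one index}
\label{alg}
\begin{algorithmic}[1]
\FOR{$i=0$ to $N-1$}
\IF{$KT$ divides $i$ (\emph{snapshot step})}
\STATE If $\widetilde b\ge n/P$, set $v_i=\nabla f(x_i)$.
\STATE Otherwise set $v_i=\nabla\ell(x_i,Z_i)$, where $Z_i$ has $\widetilde b$ samples from each worker.
\ELSIF{$K$ divides $i$ (\emph{synchronization step})}
\STATE $v_i=v_{i-K}+\nabla\ell(x_i,Z_i)-\nabla\ell(x_{i-K},Z_i)$, where $Z_i$ has $Kb$ samples from each worker.
\ELSE
\STATE (\emph{local step}) $v_i=v_{i-1}+\nabla\ell(x_i,Z_i)-\nabla\ell(x_{i-1},Z_i)$, where $Z_i$ has $b$ samples from $D_p$.
\ENDIF
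\STATE If $K$ divides $i$, draw the worker $p$ of this round uniformly from $[P]$.
\STATE $x_{i+1}=x_i-\eta v_i$.
\ENDFOR
\STATE \textbf{Return} $x^{\mathrm{out}}=x_I$, with $I$ uniform on $[N]$ and independent of the run.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Agreement with the original form]
In [MS, Algorithms 2 and 3], every worker runs the local routine and an independent uniform draw decides which run is kept. As noted there, one may make the draw first and omit the other runs. Local iteration $k$ of round $t$ of stage $s$ is then our step $i=(s-1)KT+(t-1)K+(k-1)$. The first gradient difference in each of their two recursions is taken between equal points and vanishes. So $v_i$ is their server estimator $\widetilde v_t$ when $k=1$, and their snapshot $\widetilde v_0$ when $t=k=1$. Their uniform output indices $\hat s,\hat t,\hat k$ together select a uniform point among $x_1,\dots,x_N$. Hence $x^{\mathrm{out}}$ has the law of their $\widetilde x^{\mathrm{out}}$.
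\end{remark}

\section{Convergence Analysis}
The results are stated here and proved in Appendices~\ref{appA} and~\ref{appB}. Sums over $i$ run from $0$ to $N-1$. We take $x_0$ to be deterministic; for a random starting point, condition on it. Put
\[
\Delta=f(x_0)-f(x_*),\qquad
\widetilde\sigma^2=\mathbf 1_{\widetilde b<n/P}\,\frac{\sigma^2}{P\widetilde b},\qquad
\Lambda=\Big(L^2+K^2\zeta^2+\frac{KL^2}{b}+\frac{KTL^2}{Pb}\Big)^{1/2}.
\]

\subsection{Analysis of a Single Step}
The output is the endpoint of a step, so we state the usual descent inequality at the endpoint.

\begin{lemma}[Descent]\label{descent}
Under Assumption~\ref{a2}, for every $\eta>0$ and every step $i$,
\[
\|\nabla f(x_{i+1})\|^2\le\frac2\eta\big(f(x_i)-f(x_{i+1})\big)-(1-\eta L)\|v_i\|^2+\|v_i-\nabla f(x_{i+1})\|^2 .
\]
\end{lemma}

\subsection{Analysis of BVR-L-SGD}
The next lemma controls the last term over the whole run.

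\begin{lemma}[Total error]\label{error}
Under Assumptions~\ref{a1}, \ref{a2} and~\ref{a4}, for every $\eta>0$, the sum $V=\sum_i\E\|v_i\|^2$ is finite and
\[
\sum_i\E\|v_i-\nabla f(x_{i+1})\|^2\le3N\widetilde\sigma^2+3\eta^2\Lambda^2V .
\]
\end{lemma}

Adding the two lemmas gives the main theorem of [MS], with explicit constants.

\begin{theorem}\label{main}
Under Assumptions~\ref{a1}--\ref{a4}, for all positive integers $b,\widetilde b,K,T,S$ and every $0<\eta\le1/(3\Lambda)$,
\[
\E\|\nabla f(x^{\mathrm{out}})\|^2\le\frac{2\,(f(x_0)-f(x_*))}{\eta KTS}+3\cdot\mathbf 1_{\widetilde b<n/P}\,\frac{\sigma^2}{P\widetilde b}.
\]
In particular, this holds for
\[
\eta=\frac16\left(\frac1L\wedge\frac1{K\zeta}\wedge\frac{\sqrt b}{\sqrt KL}\wedge\frac{\sqrt{Pb}}{\sqrt{KT}L}\right).
\]
\end{theorem}

The communication bound [MS, Corollary 4.6] follows by choosing the parameters.

\begin{corollary}\label{cor}
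Under Assumptions~\ref{a1}--\ref{a4}, let $\varepsilon>0$ and let $\widetilde b$ be the least positive integer with $P\widetilde b\ge n\wedge(6\sigma^2/\varepsilon)$. Take $\eta=1/(3\Lambda)$ and $S=1+\lfloor12\Lambda\Delta/(KT\varepsilon)\rfloor$. Then $\E\|\nabla f(x^{\mathrm{out}})\|^2\le\varepsilon$, and the number of rounds satisfies
\[
ST\le T+\frac{12\Delta}{\varepsilon}\left(\frac LK+\zeta+\frac L{\sqrt{Kb}}+L\sqrt{\frac T{KbP}}\right).
\]
\end{corollary}

\begin{remark}[Fixed computation budget]
For $\mathcal B\ge1$, take $K=b=\lceil\sqrt{\mathcal B}\rceil$ and $T=\lceil\widetilde b/\mathcal B\rceil$. Each worker then computes $O(\mathcal B)$ gradients per round on average. With $m=n\wedge(\sigma^2/\varepsilon)$, the number of rounds is, as in [MS],
\[
O\left(1+\frac m{\mathcal BP}+\frac\Delta\varepsilon\Big(\frac L{\sqrt{\mathcal B}}+\frac{L\sqrt m}{\mathcal BP}+\zeta\Big)\right).
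\]
\end{remark}

\begin{remark}[Output index]
The algorithm in [MS] returns the endpoint of a random step, while the proof there averages over the starting points. Theorem~\ref{main} holds under either reading. Both lemmas remain true with $\nabla f(x_i)$ in place of $\nabla f(x_{i+1})$: expand $f$ at $x_i$ in Appendix~\ref{appA}, and drop the last term of \eqref{identity} in Appendix~\ref{appB}.
\end{remark}

\begin{remark}[Choice of the worker]
The proof does not use the distribution of $p$. Any rule is allowed that fixes the worker of a round before its local samples are drawn. A predetermined worker is likewise allowed in the method DANE+ of \citet{jiang}.
\end{remark}

\section{Conclusion and Future Work}
The convergence theorem for BVR-L-SGD follows from one identity for the estimator, a count of lifetimes and one descent inequality. Any proof must cover the case $K=1$, which is minibatch SARAH. Ours adds to that case only one variance bound and one Lipschitz bound.

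The identity uses the fact that the synchronized point lies on a single worker's path. It would be interesting to find an equally short argument, under suitable assumptions, for methods that average the workers' endpoints.

\appendix

\section{Analysis of a Single Step}\label{appA}

\subsection*{Proof of Lemma~\ref{descent}}
Let $g=\nabla f(x_{i+1})$. Since $\nabla f$ is $L$-Lipschitz and $x_i=x_{i+1}+\eta v_i$,
\[
f(x_i)\ge f(x_{i+1})+\eta\langle g,v_i\rangle-\frac{\eta^2L}2\|v_i\|^2 .
\]
Multiply by $2/\eta$ and substitute $2\langle g,v_i\rangle=\|g\|^2+\|v_i\|^2-\|v_i-g\|^2$. \qed

\section{Analysis of BVR-L-SGD}\label{appB}

\subsection*{Proof of Lemma~\ref{error}}
By Assumptions~\ref{a2} and~\ref{a4} and induction on $i$, all $x_i$ and $v_i$ are square integrable, so $V<\infty$. For the round that starts at step $r$, let $V_r=\sum_{j=r}^{r+K-1}\E\|v_j\|^2$. These numbers add up to $V$, and by Cauchy--Schwarz,
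\begin{equation}\label{cs}
\E\|x_i-x_r\|^2\le\eta^2KV_r\qquad(r\le i\le r+K).
\end{equation}

\textbf{The identity.} Let $\xi_j$ be $v_j$ minus its conditional mean given everything drawn before step $j$. The $\xi_j$ are martingale differences, so $\E\langle\xi_j,\xi_{j'}\rangle=0$ for $j\ne j'$. The three kinds of step satisfy
\begin{align*}
&\text{snapshot:}& v_j&=\nabla f(x_j)+\xi_j, & \E\|\xi_j\|^2&\le\widetilde\sigma^2,\\
&\text{synchronization:}& v_j-v_{j-K}&=\nabla f(x_j)-\nabla f(x_{j-K})+\xi_j, & \E\|\xi_j\|^2&\le\frac{\eta^2L^2}{Pb}V_{j-K},\\
&\text{local:}& v_j-v_{j-1}&=\nabla f_p(x_j)-\nabla f_p(x_{j-1})+\xi_j, & \E\|\xi_j\|^2&\le\frac{\eta^2L^2}{b}\E\|v_{j-1}\|^2 .
\end{align*}
To see the bounds on the right, condition on the past. Then $\xi_j$ is a mean of $P\widetilde b$, $PKb$ or $b$ independent centered vectors, with variances at most $\sigma^2$, $L^2\|x_j-x_{j-K}\|^2$ or $L^2\|x_j-x_{j-1}\|^2$, respectively. In the second case apply \eqref{cs}. For an exact snapshot, $\xi_j=0$.

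Fix a step $i$. Let $s$ and $r$ be the first steps of its stage and of its round, and let $p$ be the worker of that round. Add the equations on the left over the deterministic set
\[
A_i=\{s,s+K,\dots,r\}\cup\{r+1,\dots,i\}.
\]
Both sides telescope, giving $v_i=\nabla f(x_r)+\nabla f_p(x_i)-\nabla f_p(x_r)+\sum_{j\in A_i}\xi_j$. Since $h_p=f_p-f$, this says
\begin{equation}\label{identity}
v_i-\nabla f(x_{i+1})=\underbrace{\sum_{j\in A_i}\xi_j}_{\mathrm{noise}_i}
+\underbrace{\nabla h_p(x_i)-\nabla h_p(x_r)}_{\mathrm{bias}_i}
+\underbrace{\nabla f(x_i)-\nabla f(x_{i+1})}_{\mathrm{lag}_i}.
\end{equation}

\textbf{The count.} By orthogonality, $\E\|\mathrm{noise}_i\|^2=\sum_{j\in A_i}\E\|\xi_j\|^2$. A step $j$ lies in $A_i$ only for $i$ in its own stage, hence at most $KT$ times. A local step lies in $A_i$ only for $i$ in its own round, hence at most $K$ times. There are $S$ snapshot steps, so
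\[
\sum_i\E\|\mathrm{noise}_i\|^2\le KT\Big(S\widetilde\sigma^2+\frac{\eta^2L^2}{Pb}V\Big)+K\,\frac{\eta^2L^2}{b}V .
\]
Every $\nabla h_p$ is $\zeta$-Lipschitz, so \eqref{cs} gives $\E\|\mathrm{bias}_i\|^2\le\zeta^2\eta^2KV_r$ for each of the $K$ steps of the round starting at $r$. Also $\|\mathrm{lag}_i\|\le\eta L\|v_i\|$. Therefore
\[
\sum_i\E\|\mathrm{bias}_i\|^2\le\eta^2K^2\zeta^2V,\qquad\sum_i\E\|\mathrm{lag}_i\|^2\le\eta^2L^2V .
\]
The three bounds add up to $N\widetilde\sigma^2+\eta^2\Lambda^2V$. The lemma follows from \eqref{identity} and the inequality $\|u_1+u_2+u_3\|^2\le3(\|u_1\|^2+\|u_2\|^2+\|u_3\|^2)$. \qed

\subsection*{Proof of Theorem~\ref{main}}
Sum Lemma~\ref{descent} over $i$, use $f(x_N)\ge f(x_*)$, take expectations and apply Lemma~\ref{error}:
\[
N\,\E\|\nabla f(x^{\mathrm{out}})\|^2=\sum_i\E\|\nabla f(x_{i+1})\|^2\le\frac{2\Delta}\eta+3N\widetilde\sigma^2-\big(1-\eta L-3\eta^2\Lambda^2\big)V .
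\]
Since $\eta L\le\eta\Lambda\le1/3$, the bracket is positive. Drop the last term and divide by $N=KTS$. The particular step size in the theorem is admissible because $\Lambda^2$ is at most four times the largest of its four summands. \qed

\subsection*{Proof of Corollary~\ref{cor}}
The choice of $\widetilde b$ gives $3\widetilde\sigma^2\le\varepsilon/2$, and the choice of $S$ gives $2\Delta/(\eta KTS)=6\Lambda\Delta/(KTS)\le\varepsilon/2$. Finally, $ST\le T+12\Lambda\Delta/(K\varepsilon)$, and $\Lambda\le L+K\zeta+L\sqrt{K/b}+L\sqrt{KT/(Pb)}$. \qed

\end{document}
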